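# Differentially Private Edit Distance Within a Constant Factor

Claude

*Autonomous unpublished manuscript*

**Abstract.** A curator holds bit strings $A_1,\dots,A_m\in\{0,1\}^n$ and publishes one $\epsilon$-differentially private (DP) data structure. From it, clients estimate the edit distance between each $A_i$ and a query of their choice. At constant $\epsilon$, the error guarantee of Hu, Liu, Liu, Song and Zhang is as large as the promised distance, and embeddings into Hamming space lose an unbounded factor. We show that a constant factor is achievable for every fixed $\epsilon>0$.

- There is a polynomial-time $\epsilon$-DP data structure that approximates edit distance within a factor depending only on $\epsilon$, with polylogarithmic additive error. It needs no promise on the strings or on their distance.
- A single copy of a string, with each bit flipped with probability $1/2-\eta$, already gives a factor $\mathrm{poly}(1/\eta)$ with additive error $\widetilde O_\eta(\sqrt n)$. In this model, a factor polynomial in $1/\eta$ and an additive error of order $\sqrt n$ are both necessary.

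Apart from public coins, the data structure stores one randomized-response copy of each string and one noisy real number per string.

## 1 Introduction

The edit distance $D_{\rm edit}(A,B)$ is the least number of insertions, deletions and substitutions that turn $A$ into $B$. It is the standard way to compare genomes and texts, and such data are often sensitive. We study it in the *function release model* [HRW13]. The curator publishes a private object before seeing any query, so privacy holds however many queries are later evaluated.

Hu, Liu, Liu, Song and Zhang [HLL+24] gave a data structure for edit distance in this model. Under the promise that the distance is at most $k$, their error is $\widetilde O(k/e^{\epsilon/(\log k\log n)})$. This improves on answering zero only when $\epsilon$ exceeds $\log k\log n$, and they asked for better utility.

For Hamming distance, private sketches give a constant factor with small additive error at constant $\epsilon$ [PS21]. Transferring this through an embedding costs the distortion of the embedding. For edit distance, the optimal distortion into $\ell_1$ is $2^{\Theta(\sqrt{\log n\log\log n})}$ [OR07, Ope26]. This leaves the following question:

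> *With a constant privacy budget, can edit distance be released to within a constant factor?*

We show that it can. Two databases are neighbors if they differ in one bit of one string, as in [HLL+24].

**Theorem 1.1.** *Fix $\epsilon>0$. For every database $A_1,\dots,A_m\in\{0,1\}^n$ and $\beta\in(0,1/2)$, there is a data structure with the following guarantees:*

- *It is $\epsilon$-DP.*
- *Its preprocessing time, space and query time are polynomial in $mn/\beta$.*
- *For every query $B\in\{0,1\}^n$, it outputs $z_1,\dots,z_m$ such that, with probability at least $1-\beta$, for all $i$,*
$$D_{\rm edit}(A_i,B)\le z_i\le C\cdot D_{\rm edit}(A_i,B)+O_\epsilon(\log^{29}(mn/\beta)),$$
*where $C=O(1+\epsilon^{-7})$.*

Our second theorem describes what randomized response achieves by itself. A *noisy copy with bias $\eta$* of a string reports each bit correctly with probability $1/2+\eta$, independently.

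**Theorem 1.2.** *Fix $\eta\in(0,1/2)$. An estimator is given $B\in\{0,1\}^n$ and one noisy copy of $A\in\{0,1\}^n$ with bias $\eta$. It must output $z$ with $D_{\rm edit}(A,B)\le z\le C\cdot D_{\rm edit}(A,B)+\alpha(n)$, with probability at least $2/3$.*

- *A polynomial-time estimator achieves $C=O(\eta^{-7})$ and $\alpha(n)=O_\eta(\sqrt n\log^{13}n)$.*
- *Every estimator has $\alpha(n)=\Omega_\eta(\sqrt n)$. If $\alpha(n)=o(n)$, then $C=\Omega(\eta^{-1/2})$.*

We have not optimized the exponents. The degree of our running time depends on $\epsilon$, so we do not match the query time of [HLL+24].

The main obstacle is that an edit takes about $\log n$ bits to locate, while a constant privacy budget reveals only $O(1)$ bits per changed symbol. A union bound over alignments therefore loses a factor $\log n$. We avoid this loss in three steps.

1. **Repair.** From noisy copies of $A$, the client turns $B$ into a string $U$. If $D_{\rm edit}(A,B)=k$, then $U$ aligns with $A$ at cost $O(k)$ using shifts of size $O(\log n)$, and differs from $A$ in $O(k\log n)$ positions. The key tool is a test between two candidate strings that never locates the edits.
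2. **Decompose and recurse.** For such a pair, edit distance is approximated by a sum of terms that each involve only polylogarithmically many bits of $A$. We apply the same two steps inside each term, until the terms are small enough to estimate without bias.
3. **Cancel.** The sum can have nearly $n$ noisy terms. The curator computes the same sum with $A$ in place of $U$, using the same noise, and releases it privately. In the difference, all but $k\cdot\mathrm{polylog}(n)$ terms cancel exactly.

## 2 Related Work

**Differential Privacy.** Differential privacy and the Laplace mechanism are due to [DMNS06], and randomized response to [War65]. Private structures are known for symmetric differences of sets [PS21], for sums of distances [BLM+24] and for pattern matching with mismatches [Ste24]. The closest work is [HLL+24]. We know of no earlier private release that approximates edit distance within a constant factor, with sublinear additive error, at constant $\epsilon$.

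**Edit Distance.** Several of our tools have non-private ancestors. Jumping to the next mismatch on a diagonal comes from [LV88]. Replacing a block by a nearby representative, at a constant loss from the triangle inequality, appears in [BEG+18, CDG+18]. Cutting strings at locally determined places, with periodic stretches treated separately, is in the spirit of [BK23]. Our lower bound combines recursive random shifts, as in [AKO10], with words of widely separated run lengths, as in [BM14].

**Statistical Estimation.** Building estimators from robust pairwise tests goes back to Le Cam and Birgé; see [Bir06]. Our decoding step is penalized maximum likelihood [BC91], and the cancellation step is a control variate.

## 3 Preliminary

A string is indexed by an interval $I$ of integers and is read as $0$ outside $I$. For an interval $J$, we write $y_{J+s}$ for the string $i\mapsto y_{i+s}$ on $J$, and $y_J$ when $s=0$. Hamming distance is $D_{\rm ham}$. Constants in $O(\cdot)$ are absolute unless a subscript is shown. Running times treat $\epsilon$ and $\eta$ as fixed and assume unit-cost real arithmetic and sampling.

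### 3.1 Concentration Bounds

**Lemma 3.1 (Hoeffding, McDiarmid).** *Let $X$ be a function of independent variables, where changing the $i$-th variable changes $X$ by at most $c_i$. For $u>0$, each of $\Pr[X-\mathbb EX\ge u]$ and $\Pr[X-\mathbb EX\le-u]$ is at most $\exp(-2u^2/\sum_ic_i^2)$.*

### 3.2 Differential Privacy

A release is $\epsilon$-DP if passing to a neighboring database changes the probability of every event by a factor of at most $e^\epsilon$. We use three standard facts [DMNS06]:

- A noisy copy whose odds of being correct are $e^\epsilon:1$ is $\epsilon$-DP.
- If a real function changes by at most $\Delta$ between neighbors, adding Laplace noise of scale $\Delta/\epsilon$ makes it $\epsilon$-DP.
- Privacy parameters add under adaptive composition.

We also use a standard simulation; compare [KOV15].

**Lemma 3.2.** *From one noisy copy with odds $e^a:1$, one can generate seven independent noisy copies with odds $e^{a/7}:1$.*

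*Proof.* Let $P_b$ be the desired law of seven copies of a bit $b$. Since $P_{1-b}\le e^aP_b$, the expression $Q_b=(e^aP_b-P_{1-b})/(e^a-1)$ is a distribution. On observing $b'$, sample from $Q_{b'}$. The result has law $(e^aQ_b+Q_{1-b})/(e^a+1)=P_b$. ∎

### 3.3 Alignments

An alignment of two strings is an order-preserving partial matching of their positions. Its cost counts unmatched positions and matched pairs of unequal symbols. The least cost is $D_{\rm edit}$.

For strings on the same interval $I$, let $D_w$ be the least cost of an alignment whose matched positions differ by at most $w$. It is symmetric, nonincreasing in $w$, and subadditive over partitions of $I$ into intervals. Moreover,
$$D_{\rm edit}\le D_w\le D_{\rm ham},\qquad D_{w+w'}(x,z)\le D_w(x,y)+D_{w'}(y,z),$$
and $D_w=D_{\rm edit}$ whenever $D_{\rm edit}\le w$.

Given strings $x,y$, a *shift function* $\pi:\mathbb Z\to\mathbb Z$ and an interval $J$, put
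$$\mathrm{var}_J(\pi)=\sum_{i,i+1\in J}|\pi(i+1)-\pi(i)|,\qquad \mathrm{cost}_J(\pi)=|\{i\in J:x_i\ne y_{i+\pi(i)}\}|+2\,\mathrm{var}_J(\pi).$$
The costs of disjoint subintervals of $J$ sum to at most $\mathrm{cost}_J(\pi)$.

**Lemma 3.3.** *Let $x,y$ be strings on $I$.*

*(a) If $D_w(x,y)=k$, there is a shift function $\pi$, zero outside $I$, with $|\pi|\le\min(w,k)$, with $\mathrm{var}_{\mathbb Z}(\pi)\le k$, and with $x_i\ne y_{i+\pi(i)}$ for at most $k$ positions. In particular, $\mathrm{cost}_I(\pi)\le3k$.*

*(b) For every $\pi$, interval $J\subseteq I$, position $i_0\in J$ and integer $s$,*
$$D_{\rm edit}(x_J,y_{J+s})\le\mathrm{cost}_J(\pi)+2|s-\pi(i_0)|.$$

*Proof.* (a) Take an optimal alignment. Set $\pi(i)=j-i$ if $i$ is matched to $j$, and $\pi(i)=\pi(i-1)$ for unmatched $i\in I$. Each change of $\pi$ is paid for by the unmatched positions between two consecutive matched pairs, or at an end of $I$.

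(b) Since $D_{\rm edit}(y_{J+s},y_{J+s'})\le2|s-s'|$, we may assume $s=\pi(i_0)$. Write $J=[1,\ell]$ and $v=\mathrm{var}_J(\pi)$. Set $p_i=i+\pi(i)-s$ on $J$, with $p_0=0$ and $p_{\ell+1}=\ell+1$. The numbers $p_{i+1}-p_i-1$ sum to zero and have total absolute value at most $2v$, so their positive parts sum to at most $v$. Hence for all but $v$ values $j\in J$, the first $i$ with $p_i\ge j$ has $p_i=j$. Matching these pairs leaves at most $v$ positions unmatched on each side. ∎

## 4 Local Estimators for Edit Distance

Fix a bias $\eta$. Let $\Lambda=O(\eta^{-2}\log(1/\eta))$ be an integer satisfying
$$\eta\Lambda>4,\qquad \eta^2\Lambda/2\ge1+2\ln(2e(\Lambda+1)).\tag{1}$$

An *instance of size $N\ge2$* consists of a known string $y$ on an interval $I$ and a known set $S\subseteq I$ with $|S|\le N$. A hidden string $x$ agrees with $y$ outside $S$. We observe independent noisy copies of $x$ on $S$, each with bias $\eta$. The interval $I$ may be far longer than $N$.

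**Theorem 4.1.** *There is a randomized estimator $F(y,S)$ for instances of size $N$ with the following guarantees:*

- *It uses five noisy copies and runs in time $\mathrm{poly}(N,|I|)$.*
- *For all observations and coins, $|F|\le\Gamma(N)$, where $\Gamma(N)=O_\eta(N^2)$.*
- *$D_{\rm edit}(x,y)\le\mathbb E F\le O(\Lambda^2)\,D_{\rm edit}(x,y)$. In particular, $\mathbb EF=0$ when $x=y$.*

The estimator uses two subroutines, whose proofs are in Appendices A and B.

**Lemma 4.2 (Repair).** *For $N\ge2$ and $\beta\in(0,1/2)$ there is an integer $w=w(N,\beta)=O_\eta(\log(N/\beta))$, with $w\ge2$, and a procedure* Repair *with the following properties. Given an instance of size $N$ and two noisy copies, it runs in time $\mathrm{poly}(N/\beta,|I|)$ and returns a string $y'$ that agrees with $y$ outside $S$. If $k=D_{\rm edit}(x,y)$, then with probability at least $1-\beta$,*
$$D_w(x,y')\le O(\Lambda)k\qquad\text{and}\qquad D_{\rm ham}(x,y')\le wk.$$

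For a nonempty set $Q\subseteq I$, its *hull* $H(Q)$ is the smallest interval containing it. Given $x$ and $y$, let $x^Q$ be the string on $H(Q)$ that equals $x$ on $Q$ and $y$ elsewhere. Define
$$\delta_Q(x,y)=D_{\rm edit}(x^Q,y_{H(Q)}).$$

**Lemma 4.3 (Cells).** *Let $w\ge2$ be an integer. From a string $y$ on $I$ and random bits called marks, one can compute in polynomial time a partition $\mathcal C(y)$ of $I$ into sets of size at most $w^6$, called cells. The distribution of the marks does not depend on $y$. For a fixed string $x$ on $I$, put $h=D_{\rm ham}(x,y)$ and $\sigma=\sum_{Q\in\mathcal C(y)}\delta_Q(x,y)$. Then:*

*(a) Always, $D_{\rm edit}(x,y)\le\sigma\le h$.*

*(b) We have $\mathbb E\sigma=O(D_w(x,y)+h/w)$. With probability at least $1-\beta$,*
$$\sigma=O\big(D_w(x,y)+h/w+w^{12}\ln(1/\beta)\big).$$

*(c) Call the pairs $(Q,y_{H(Q)})$, for $Q\in\mathcal C(y)$, the records of $y$. For every fixing of the marks, at most $13w^3h$ records of $y$ are not records of $x$.*

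Algorithm 1 defines estimators $F_0,F_1,F_2$, and we take $F=F_2$. The constants $C_r\ge1$ are specified in Lemma 4.5.

> **Algorithm 1: Local estimators on an instance $(y,S)$ of size $N$**
>
> **Procedure $F_0$.** Given a noisy copy $R$, return the following sum over all strings $v$ that agree with $y$ outside $S$:
> $$\sum_vD_{\rm edit}(v,y)\prod_{i\in S}\frac{\mathbf 1[R_i=v_i]-(1/2-\eta)}{2\eta}.$$
>
> **Procedure $F_{r+1}$.**
> 1. Set $\beta=1/(4C_rN)$ and $w=w(N,\beta)$. Run Repair on two of the copies to obtain $y'$.
> 2. Compute $\mathcal C(y')$ with fresh marks.
> 3. Using the remaining copies and the size bound $w^6$, compute
> $$G=D_{\rm edit}(y,y')+\sum_{Q\in\mathcal C(y'):\,Q\cap S\ne\emptyset}F_r(y'_{H(Q)},Q\cap S).$$
> 4. Generate fresh noisy copies of $y$, and repeat steps 1–3 on them to obtain $G^*$.
> 5. Return $2(G-G^*)$.

The estimator $F_r$ uses $2r+1$ noisy copies of $x$. Theorem 4.1 follows from the next two lemmas.

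### 4.1 Time Complexity and Range

**Lemma 4.4.** *We have $|F_2|=O_\eta(N^2)$, and $F_2$ runs in time $\mathrm{poly}(N,|I|)$.*

*Proof.* In $F_0$, the absolute values of the two possible factors at a position sum to $1/(2\eta)$. So $|F_0|\le\Gamma_0(N):=N(2\eta)^{-N}$. Step 3 makes at most $N$ calls, and $D_{\rm edit}(y,y')\le N$. Hence
$$|F_{r+1}|\le\Gamma_{r+1}(N):=4N(1+\Gamma_r(w^6)),\qquad w=O_\eta(\log N).$$
This gives $\Gamma_1(N)=2^{O_\eta(\log^6N)}$ and $\Gamma_2(N)=N\cdot2^{O_\eta((\log\log4N)^6)}=O_\eta(N^2)$. The running time obeys the same recursion up to polynomial factors, starting from $2^N\mathrm{poly}(|I|)$. ∎

### 4.2 Utility Guarantee

**Lemma 4.5.** *Let $k=D_{\rm edit}(x,y)$. For $r\le2$ we have $k\le\mathbb EF_r\le C_rk$, where $C_0=1$ and $C_{r+1}=O(\Lambda C_r)$.*

*Proof.* The factors in $F_0$ are independent, with means $\mathbf 1[x_i=v_i]$. So $\mathbb EF_0=k$.

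For the inductive step, condition on $y'$ and the marks. The string $x^Q$, formed from $x$ and $y'$, agrees with $y'$ outside $Q\cap S$. It is therefore the hidden string of the call for $Q$. Cells disjoint from $S$ have $\delta_Q(x,y')=0$. With $\sigma=\sum_Q\delta_Q(x,y')$, the conditional mean of $G$ lies between
$$D_{\rm edit}(y,y')+\sigma\qquad\text{and}\qquad D_{\rm edit}(y,y')+C_r\sigma.$$
The first quantity is at least $k$, by Lemma 4.3(a) and the triangle inequality.

If Repair succeeds, then $D_{\rm edit}(y,y')=O(\Lambda)k$, and Lemma 4.3(b) gives $\mathbb E\sigma=O(\Lambda)k$. If it fails, both $D_{\rm edit}(y,y')$ and $\sigma$ are at most $N$. By the choice of $\beta$,
$$k\le\mathbb EG\le O(\Lambda C_r)k+1/2.$$
The same bound with $x=y$ gives $0\le\mathbb EG^*\le1/2$.

If $k=0$, then $G$ and $G^*$ have the same law, so $\mathbb EF_{r+1}=0$. If $k\ge1$, then $k\le2k-1\le\mathbb EF_{r+1}\le O(\Lambda C_r)k$. ∎

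## 5 Differentially Private Edit Distance Data Structure

We first treat a database with one string. Put $L=\ln(2n/\beta)$, and assume $n\ge2$.

**Theorem 5.1.** *There is an $\epsilon$-DP data structure (Algorithm 2) with the following operations, each taking time $\mathrm{poly}(n/\beta)$:*

- Init$(A)$ *preprocesses a string $A\in\{0,1\}^n$.*
- Query$(B)$ *outputs $z$ such that $k\le z\le O(1+\epsilon^{-7})k+O_\epsilon(L^{29})$ with probability at least $1-\beta$, where $k=D_{\rm edit}(A,B)$.*

Let $\eta=\Omega(\min(1,\epsilon))$ be the bias corresponding to odds $e^{\epsilon/14}:1$. Set
$$w=w(n,\beta/4)=O_\epsilon(L),\qquad\Gamma=\Gamma(w^6)=O_\epsilon(L^{12}),\qquad E=c_\epsilon L^{29},$$
where $c_\epsilon$ is a sufficiently large constant.

> **Algorithm 2: Private edit distance**
>
> **Public coins.** Coins for Lemma 3.2, marks for Lemma 4.3, and independent random tapes $\omega_1,\dots,\omega_n$.
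>
> **Procedure Init$(A)$.**
> 1. Publish a noisy copy $R$ of $A$ with odds $e^{\epsilon/2}:1$. With the public coins, it determines seven copies $R^1,\dots,R^7$ of bias $\eta$.
> 2. Publish $T=\Phi(A)+\xi$, where $\xi$ is Laplace noise of scale $52w^3\Gamma/\epsilon$.
>
> **Procedure $\Phi(y)$.** Return $\sum_{Q\in\mathcal C(y)}F(y_{H(Q)},Q)$. The call for $Q$ uses the size bound $w^6$, the restrictions of $R^3,\dots,R^7$ to $Q$, and the tape $\omega_{\min Q}$.
>
> **Procedure Query$(B)$.**
> 1. Run Repair on the instance $(B,[n])$, with copies $R^1,R^2$ and failure probability $\beta/4$. Call the result $U$.
> 2. Set $Y=D_{\rm edit}(B,U)+\Phi(U)-T$.
> 3. Return $2(Y+E)$.

Once $R$ and the coins are fixed, each term of $\Phi(y)$ depends only on the corresponding record of $y$. Both the privacy proof and the utility proof rest on this fact.

### 5.1 Time Complexity

Each operation computes one partition and makes at most $n$ calls to $F$. A query also makes one call to Repair and computes one edit distance. All of these take time $\mathrm{poly}(n/\beta)$, which also bounds the number of public coins.

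### 5.2 Privacy Guarantee

**Lemma 5.2.** *Algorithm 2 is $\epsilon$-DP.*

*Proof.* The coins are independent of $A$, and $R$ is $\epsilon/2$-DP. Fix both. By Lemma 4.3(c), each of two neighboring strings has at most $13w^3$ records that the other lacks. Every term of $\Phi$ has magnitude at most $\Gamma$, so $\Phi$ changes by at most $26w^3\Gamma$. Thus $T$ is $\epsilon/2$-DP for every value of $R$ and the coins. Adaptive composition completes the proof. ∎

### 5.3 Utility Guarantee

**Lemma 5.3.** *With probability at least $1-\beta$, we have $k/2-E\le Y\le O(\Lambda^3)k+O_\epsilon(L^{29})$.*

*Proof.* Condition on $R^1,R^2$ and the marks, and put $\sigma=\sum_{Q\in\mathcal C(U)}\delta_Q(A,U)$. By Lemmas 4.2 and 4.3(b), except with probability $\beta/2$,
$$D_{\rm edit}(B,U)=O(\Lambda)k,\qquad D_{\rm ham}(A,U)\le wk,\qquad\sigma=O(\Lambda)k+O_\epsilon(L^{13}).$$

Records common to $A$ and $U$ cancel in $\Phi(U)-\Phi(A)$. Write this difference as $X_U-X_A$, where $X_U$ sums over the records of $U$ alone and $X_A$ over those of $A$ alone. By Lemma 4.3(c), each sum has at most $13w^4k$ terms.

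Every term of $X_A$ has mean zero, because its hidden string equals its known string. The term of $X_U$ for a cell $Q$ has mean between $\delta_Q(A,U)$ and $O(\Lambda^2)\delta_Q(A,U)$. Common records have $\delta_Q(A,U)=0$. So $\mu=\mathbb EX_U$ lies between $\sigma$ and $O(\Lambda^2)\sigma$. With Lemma 4.3(a), this gives
$$k\le D_{\rm edit}(B,U)+\mu\le O(\Lambda^3)k+O_\epsilon(L^{13}).\tag{2}$$

The terms within $X_U$ are independent, since they use disjoint observations and distinct tapes. The same holds within $X_A$. Apply Lemma 3.1 to each sum separately. Except with probability $\beta/4$,
$$|X_U-X_A-\mu|\le O\big(\Gamma\sqrt{w^4kL}\big)\le k/2+O(\Gamma^2w^4L)=k/2+O_\epsilon(L^{29}).$$
Also, $|\xi|=O_\epsilon(L^{16})$ except with probability $\beta/4$. Since $Y=D_{\rm edit}(B,U)+X_U-X_A-\xi$, the lemma follows from (2). ∎

As $\Lambda^3=O(\eta^{-7})$, this proves Theorem 5.1.

*Proof of Theorem 1.1.* Build an independent structure for each $A_i$, with failure probability $\beta/m$. Neighboring databases differ in only one string, so the joint release is $\epsilon$-DP. Accuracy follows by a union bound. ∎

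*Proof of the upper bound in Theorem 1.2.* Lemma 3.2 turns the given copy into seven copies of bias $\Omega(\eta)$. Take $\beta=1/3$ and compute $Y'=D_{\rm edit}(B,U)+\Phi(U)$, which does not involve $T$. Under the conditioning above, $\Phi(U)$ has mean $\mu$ and is a sum of at most $n$ independent terms of magnitude at most $\Gamma$. Except with probability $\beta/2$, it is within $E'=O(\Gamma\sqrt{nL})$ of $\mu$. By (2), the output $Y'+E'$ has the required accuracy. ∎

The lower bounds in Theorem 1.2 are proved in Appendix C.

**Remark 5.4.** The additive term in Theorem 5.1 cannot be removed. Suppose it is $\alpha<n$, and take $B=0^n$. The event $z\le\alpha$ has probability at least $1-\beta$ when $A=0^n$, and at most $\beta$ when $A$ has $\lfloor\alpha\rfloor+1$ ones. Privacy then forces $\alpha+1\ge\epsilon^{-1}\ln((1-\beta)/\beta)$. For $\beta=1/n$, our additive error is therefore optimal up to the power of the logarithm.

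## 6 Conclusion

Every constant privacy budget suffices to release edit distance within a constant factor and polylogarithmic additive error, in polynomial time. For randomized response alone, the optimal factor is $(1/\epsilon)^{\Theta(1)}$ as $\epsilon\to0$. This lower bound does not apply to general mechanisms, and we leave open whether they can achieve a factor independent of $\epsilon$. It would also be useful to obtain our accuracy with near-linear query time.

## References

[AKO10] A. Andoni, R. Krauthgamer, K. Onak. Polylogarithmic approximation for edit distance and the asymmetric query complexity. FOCS 2010.

[BC91] A. Barron, T. Cover. Minimum complexity density estimation. IEEE Trans. Inf. Theory, 1991.

[BEG+18] M. Boroujeni, S. Ehsani, M. Ghodsi, M. HajiAghayi, S. Seddighin. Approximating edit distance in truly subquadratic time: quantum and MapReduce. SODA 2018.

[Bir06] L. Birgé. Model selection via testing: an alternative to (penalized) maximum likelihood estimators. Ann. Inst. H. Poincaré Probab. Statist., 2006.

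[BK23] S. Bhattacharya, M. Koucký. Locally consistent decomposition of strings with applications to edit distance sketching. STOC 2023.

[BLM+24] A. Backurs, Z. Lin, S. Mahabadi, S. Silwal, J. Tarnawski. Efficiently computing similarities to private datasets. ICLR 2024.

[BM14] B. Bukh, J. Ma. Longest common subsequences in sets of words. SIAM J. Discrete Math., 2014.

[CDG+18] D. Chakraborty, D. Das, E. Goldenberg, M. Koucký, M. Saks. Approximating edit distance within constant factor in truly sub-quadratic time. FOCS 2018.

[DMNS06] C. Dwork, F. McSherry, K. Nissim, A. Smith. Calibrating noise to sensitivity in private data analysis. TCC 2006.

[HLL+24] J. Y.-C. Hu, E. Liu, H. Liu, Z. Song, L. Zhang. On differentially private string distances. arXiv preprint, 2024.

[HRW13] R. Hall, A. Rinaldo, L. Wasserman. Differential privacy for functions and functional data. JMLR, 2013.

[KOV15] P. Kairouz, S. Oh, P. Viswanath. The composition theorem for differential privacy. ICML 2015.

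[LV88] G. Landau, U. Vishkin. Fast string matching with $k$ differences. JCSS, 1988.

[Ope26] OpenAI. Edit distance in $\ell_1$: matching bounds up to constants in the exponent. Preprint, github.com/openai/math, 2026.

[OR07] R. Ostrovsky, Y. Rabani. Low distortion embeddings for edit distance. J. ACM, 2007.

[PS21] R. Pagh, N. M. Stausholm. Efficient differentially private $F_0$ linear sketching. ICDT 2021.

[Ste24] T. A. Steiner. Differentially private approximate pattern matching. ITCS 2024.

[War65] S. Warner. Randomized response: a survey technique for eliminating evasive answer bias. JASA, 1965.

## A Proofs for the Repair Procedure

### A.1 A Test Between Two Strings

The gap required by the following test does not depend on the length of the strings.

**Lemma A.1.** *Let $t\ge1$ be an integer, and let $x,u,v$ be strings on $J$ with $D_{\rm edit}(u,v)\ge(\Lambda+4)t$. Suppose the bits $R_i$ are independent and $\Pr[R_i=x_i]\ge1/2+\eta$. There is a test that reads $u,v,R$, takes time $e^{O_\eta(t)}\mathrm{poly}(|J|)$, and selects $u$ or $v$. If one of them is within edit distance $t$ of $x$, it is selected with probability at least $1-e^{-t}$.*

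*Proof.* Put $d=\Lambda t$. A *trace* is a pair of integer sequences $(s_0,\dots,s_d)$ and $(s'_0,\dots,s'_d)$, each starting at $0$ and having total variation at most $t$. The number of traces is at most
$$\left(2^t\binom{d+t}{t}\right)^2\le(2e(\Lambda+1))^{2t}.$$

A trace determines *probes* $i_1<\dots<i_d$. Starting from $i_0=\min J-1$, let $i_r$ be the first $i\in J$ after $i_{r-1}$ with
$$u_{i+s_{r-1}}\ne v_{i+s'_{r-1}}.$$
All $d$ probes exist. Otherwise, let $r(i)$ count the probes before $i$, and put $\tilde u_i=u_{i+s_{r(i)}}$ and $\tilde v_i=v_{i+s'_{r(i)}}$. These strings differ only at probes. By Lemma 3.3(b), they are within $2t$ edits of $u$ and $v$ respectively. This would give $D_{\rm edit}(u,v)<d+4t$, a contradiction.

Consider a game with $d$ rounds. In round $r$, the probe $i_r$ is already determined. The first player chooses $s_r$, and then the second chooses $s'_r$, each within a total variation budget of $t$. The score is the number of rounds with $R_{i_r}=u_{i_r+s_{r-1}}$. The test selects $u$ exactly when the first player can force a score above $d/2$. Backward induction decides this in the stated time.

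The probes of a fixed trace do not depend on $R$. By Lemma 3.1, $R$ agrees with $x$ on at least $(1+\eta)d/2$ of them, except with probability $e^{-\eta^2d/2}$. By (1), this holds for all traces at once, except with probability $e^{-t}$. Assume it does.

Suppose $D_{\rm edit}(x,u)\le t$, and take $\pi$ from Lemma 3.3(a). The first player may legally play $s_r=\pi(i_r)$. At most $t$ rounds have $s_r\ne s_{r-1}$, and at most $t$ have $x_{i_r}\ne u_{i_r+s_r}$. So the score is at least $(1+\eta)d/2-2t>d/2$, whatever the second player does.

If instead $D_{\rm edit}(x,v)\le t$, the second player similarly forces $R_{i_r}=v_{i_r+s'_{r-1}}$ in more than $d/2$ rounds. None of those rounds scores, so the test selects $v$. ∎

### A.2 Proof of Lemma 4.2

Set
$$t=\lceil\ln(3(2N+1)^4/\beta)\rceil,\qquad w_0=(\Lambda+5)t,\qquad w=\lceil51w_0/\eta^2\rceil.$$
Note that $k\le N$. We first remove large shifts, and then reduce the Hamming distance.

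**Step 1: a string $z$ with $D_{w_0}(x,z)\le34(\Lambda+5)k$.**

Split $I$ into at most $2N+1$ *units*: the single positions of $S$ and the maximal intervals outside $S$. A *span* is a union of consecutive units. Extend the first noisy copy by the known bits of $x$ outside $S$.

For every span $J$ and all shifts $s,s'\in[-N,N]$, run Lemma A.1 on the pair $y_{J+s},y_{J+s'}$ whenever their distance is at least $(\Lambda+4)t$. There are at most $(2N+1)^4$ tests, so with probability at least $1-\beta/3$ none errs. Assume this in the analysis.

Call $(J,s)$ *plausible* if, on every span $J'\subseteq J$, the string $y_{J'+s}$ wins all its tests. If $(I,0)$ is plausible, put $z=y$. Otherwise, use dynamic programming to partition $I$ into the fewest spans $J$ having a plausible shift $s_J$, and put $z_J=y_{J+s_J}$. If no such partition exists, put $z=y$.

Take $\pi$ from Lemma 3.3(a) for an optimal alignment of $x$ and $y$. If $k\le t/5$, Lemma 3.3(b) gives $D_{\rm edit}(x_J,y_J)\le5k\le t$ for every span. Then $(I,0)$ is plausible, and $D_{w_0}(x,z)=k$.

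Now let $k>t/5$. Partition $I$ into the fewest *blocks*, where a block is a single unit or a span with $\mathrm{cost}_J(\pi)\le t/2$. The union of two adjacent blocks has cost above $t/2$. Since the total cost is at most $3k$, the number of blocks is
$$b\le12k/t+1\le17k/t.$$

Each block $J$ has a shift $s\in[-N,N]$ with
$$D_{\rm edit}(x_{J'},y_{J'+s})\le t\quad\text{for every span }J'\subseteq J.\tag{3}$$
For a single unit, take $s=0$. Otherwise take any value of $\pi$ on $J$; Lemma 3.3(b) bounds the distance by $2\,\mathrm{cost}_J(\pi)$. Thus every block has a plausible shift, and the partition defining $z$ has at most $b$ parts.

The common refinement of the two partitions has at most $2b$ spans. On each such span $J'$, the string $z_{J'}$ wins all its tests, while (3) provides a competitor within $t$ edits of $x_{J'}$. These two strings were therefore not tested against each other, so their distance is below $(\Lambda+4)t$. Hence $D_{\rm edit}(x_{J'},z_{J'})\le w_0$. Summing gives
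$$D_{w_0}(x,z)\le2bw_0\le34(\Lambda+5)k.$$

**Step 2: decoding.**

Fix $z$, and put $\kappa=D_{w_0}(x,z)$ and $\lambda=t/\eta$. Let $e(v)$ count the positions of $S$ where $v$ differs from the second noisy copy. Among strings $v$ that agree with $y$ outside $S$, let $y'$ minimize
$$e(v)+\lambda D_{w_0}(v,z).$$
This is a shortest-path computation in the alignment grid: each edge that consumes position $i$ of $v$ chooses the best allowed value of $v_i$.

At most $(2N+1)^{2j}$ candidates have $D_{w_0}(v,z)=j$. Indeed, by Lemma 3.3(a), such a candidate is determined by two pieces of data. The first is the vector of increments of a shift function along $S$, an integer vector of $\ell_1$ norm at most $j$. The second is a set of at most $j$ mismatches in $S$.

Fix a candidate $v\ne x$, with $j=D_{w_0}(v,z)$ and $h=D_{\rm ham}(v,x)$. Then $j+\kappa\ge1$. The difference $e(v)-e(x)$ is a sum of $h$ independent signs, each of mean $2\eta$. For $u\ge0$, Lemma 3.1 gives
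$$\Pr[e(v)-e(x)\le\eta h-u]\le e^{-(\eta h+u)^2/(2h)}\le e^{-2\eta u}.$$
Take $u=\lambda(j+\kappa)/2$. The probability that this event occurs for any candidate is at most
$$\sum_{\ell\ge1}\big((2N+1)^2e^{-t}\big)^\ell\le2\beta/3.$$

Assume it occurs for none. If $y'=x$, we are done. Otherwise, optimality of $y'$ gives, for its values of $h$ and $j$,
$$\eta h-\lambda(j+\kappa)/2\le e(y')-e(x)\le\lambda(\kappa-j).$$
So $\eta h+\lambda j/2\le3\lambda\kappa/2$. It follows that $j\le3\kappa$ and $h\le3t\kappa/(2\eta^2)\le wk$. Since $w\ge2w_0$, we also get $D_w(x,y')\le\kappa+j=O(\Lambda)k$. ∎

## B Proof of Lemma 4.3

**Construction.** Put $M=w^3$. Cut $I$ into consecutive *atoms* of length $M$, the last possibly shorter. The *extension* of an atom adds $w$ positions on each side. Every position lies in at most three extensions.

An atom is *plain* if $y$ has a period at most $w$ on its extension, and *rigid* otherwise. Mark every atom independently with probability $w^{-2}$. List the rigid atoms in order, and cut the list into *groups* just before each marked atom. The cells are as follows:

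- Each plain atom is a cell.
- The union of each group with at most $M$ atoms is a cell.
- In each larger group, every atom is a separate cell.

Cells have size at most $w^6$. The cells made of rigid atoms have disjoint hulls.

**Part (a).** Replace the plain atoms of $x$ by those of $y$. This costs at most the sum of $\delta_Q$ over plain cells. The resulting string equals $x^Q$ on the hull of each rigid cell $Q$, and equals $y$ elsewhere. Editing these hulls separately proves $D_{\rm edit}(x,y)\le\sigma$. Each $\delta_Q$ is at most the number of mismatches in $Q$, so $\sigma\le h$.

**Part (b).** Let $k=D_w(x,y)\le h$, and take $\pi$ from Lemma 3.3(a). Call $i\in\mathbb Z$ a *defect* if $x_i\ne y_i$, or $x_i\ne y_{i+\pi(i)}$, or $\pi(i)\ne\pi(i+1)$. There are at most $3h$ defects. On an interval without defects, $\pi$ equals a constant $s$ with $|s|\le w$, and $y_i=y_{i+s}$.

First consider a plain atom $Q$ containing $w$ consecutive non-defects, with shift $s$. The strings $y_Q$ and $y_{Q+s}$ share a period at most $w$ and agree on $w$ consecutive positions. They are therefore equal, and Lemma 3.3(b) gives $\delta_Q\le\mathrm{cost}_Q(\pi)$.

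Any other plain atom of full length contains at least $w^2$ defects. There are at most $3h/w^2$ such atoms, and each has $\delta_Q\le\mathrm{cost}_Q(\pi)+2w$. A short last atom has $\delta_Q\le\mathrm{cost}_Q(\pi)+2k$. Therefore
$$P:=\sum_{Q\text{ plain}}\delta_Q\le5k+6h/w.$$

Next consider a rigid cell $Q$ with hull $H$. Passing through $x_H$ and using Lemma 3.3(b),
$$\delta_Q\le\sum_{Q'\subseteq H\text{ plain}}\delta_{Q'}+\mathrm{cost}_H(\pi)+2|\pi(\min Q)|.\tag{4}$$
Call a rigid atom *bad* if its extension contains a defect. There are at most $9h$ bad atoms. On any other rigid atom $\pi=0$, because a nonzero shift would give a period on its extension.

Let $Z$ count the bad atoms that are marked or belong to a group with more than $M$ atoms. Every bad atom that starts a cell is counted by $Z$, except possibly the first rigid atom. Summing (4) gives
$$\sigma\le2P+5k+2wZ.$$

If an atom lies in a group with more than $M$ atoms, then at least $M/2$ of them lie on one side of it. This has probability at most $2(1-w^{-2})^{M/2}\le2e^{-w/2}$. So $\mathbb EZ=O(h/w^2)$, which proves the bound on $\mathbb E\sigma$.

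Whether an atom is counted by $Z$ depends only on marks within distance $M$ of it in the list of rigid atoms. Thus $Z$ depends on $O(hM)$ marks, and each affects it by at most $2M+1$. By Lemma 3.1, with probability at least $1-\beta$,
$$w(Z-\mathbb EZ)\le O\big(w\sqrt{hM^3\ln(1/\beta)}\big)\le O\big(h/w+w^{12}\ln(1/\beta)\big).$$

**Part (c).** By changing one bit at a time, it suffices to treat $h=1$. Call an atom *touched* if its extension contains the changed position. There are at most three touched atoms, and they are consecutive. Other atoms keep their content and type.

In either string, call a group *exceptional* if it contains a touched atom, or the nearest rigid atom on either side of the touched atoms. Each string has at most five exceptional groups. Every other group is a group of both strings, with the same content on its hull.

A record of $y$ that is not a record of $x$ must therefore come from one of the following:

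- a touched atom;
- an exceptional group of $y$ with at most $M$ atoms;
- a single atom that lies, in $x$, in an exceptional group with at most $M$ atoms.

There are at most $3+5+5M\le13w^3$ such records. ∎

## C Lower Bounds for a Noisy Copy

### C.1 The Additive Error

Take $B=0^n$. Compare $A=0^n$ with a string of independent bits, each equal to one with probability $p=c/\sqrt n$. The Kullback–Leibler divergence between the two noisy copies is $O_\eta(np^2)$. For a small constant $c=c(\eta)$, their total variation distance is therefore at most $0.1$.

The edit distance is $0$ in the first case. In the second, it is at least the number of ones, which exceeds $pn/2$ with probability $1-o(1)$. An estimator with $\alpha(n)<pn/2$ would distinguish the cases with advantage $1/3-o(1)$. Hence $\alpha(n)=\Omega_\eta(\sqrt n)$.

### C.2 The Approximation Factor

We may assume $\eta$ is small. Let $1/\gamma$ be a positive integer, chosen below. For $i\ge0$, set
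$$q_i=2(i+1)^2,\qquad r_i=1000q_i,\qquad p_i=q_ir_i^{q_{i+1}},\qquad\ell_i=p_iq_i/\gamma.$$
Let $n_0=1$ and $n_{i+1}=\ell_in_i$. Note that $\sum_i1/q_i<5/6$.

We define binary strings $W_i(a)$ of length $n_i$, for $a\in[q_i]$. Start with $W_0(1)=0$ and $W_0(2)=1$. For $a\in[q_{i+1}]$, let $u_{i,a}\in[q_i]^{\ell_i}$ cycle through the labels $1,\dots,q_i$ in runs of length $r_i^a$. Its period divides $p_i$, which divides $\ell_i$. Obtain $W_{i+1}(a)$ by replacing each label $j$ of $u_{i,a}$ with $W_i(j)$.

**Lemma C.1.** *Let $a\ne b$, and let $X,Y$ be substrings of the infinite repetitions of $W_i(a)$ and $W_i(b)$. With $z=(|X|+|Y|)/2$, we have $D_{\rm edit}(X,Y)\ge z/50-n_i$.*

*Proof.* Put $c_0=1$ and $c_{i+1}=c_i(1-1/q_i)^2-4/r_i$. Then $1\ge c_i\ge1/36-1/250>1/50$. We prove the bound $c_iz-n_i$ by induction. The case $i=0$ is clear.

Consider level $i+1$. By symmetry assume $a<b$, and write $q=q_i$, $r=r_i$ and $d=D_{\rm edit}(X,Y)$. Cut an optimal alignment at all boundaries between runs of labels, in both strings. This gives at most $2z/(rn_i)+3$ pieces $(X_j,Y_j)$. Put $z_j=(|X_j|+|Y_j|)/2$.

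A piece with different labels costs at least $c_iz_j-n_i$, by induction. A piece with equal labels costs at least $\max(0,|Y_j|-|X_j|)\ge c_i(z_j-|X_j|)$.

At most $|Y|/(r^bn_i)+2$ runs meet $Y$. Each is aligned with an interval $X'$ of $X$, in which any one label occupies at most $|X'|/q+r^an_i$ positions. So the sum of $|X_j|$ over pieces with equal labels is at most $|X|/q+|Y|/r+2r^an_i$.

Summing the costs, and using $|X|\le z+d/2$ and $|Y|\le2z$,
$$d\ge c_iz-\frac{c_i(z+d/2)}{q}-\frac{4z}{r}-(2r^a+3)n_i.$$
Since $2r^a+3\le\ell_i$ and $(1+1/(2q))^{-1}\ge1-1/q$, this gives $d\ge c_{i+1}z-n_{i+1}$. ∎

Now define random strings, starting with $X_0(a)=W_0(a)$. To sample $X_{i+1}(a)$, rotate $u_{i,a}$ by a uniform amount in $\{0,\dots,p_i-1\}$, and replace each label $j$ by an independent sample of $X_i(j)$. The rotation costs at most $2p_in_i=2\gamma n_{i+1}/q_i$ edits. By induction, always
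$$D_{\rm edit}(X_i(a),W_i(a))\le2\gamma n_i\sum_{j<i}1/q_j\le2\gamma n_i.\tag{5}$$

**Lemma C.2.** *Let $\mu_{i,a}$ be the law of a noisy copy of $X_i(a)$, and let $\theta_i=\max_a\|\mu_{i,a}-\mu_{i,1}\|_1$. Then $\theta_i\le(c\eta/\gamma^2)^{2^i}$ for an absolute constant $c$.*

*Proof.* We have $\theta_0=4\eta$. Write $\mu_{i,j}=\mu_{i,1}+\Delta_j$. The law $\mu_{i+1,a}$ is an average, over the rotation, of products of $\ell_i$ such measures. Expand these products.

After rotation, the label in each position is uniform on $[q_i]$. So the terms with at most one factor $\Delta$ average to a measure that does not depend on $a$. If $\ell_i\theta_i\le1$, the remaining terms have total norm at most
$$(1+\theta_i)^{\ell_i}-1-\ell_i\theta_i\le(\ell_i\theta_i)^2.$$
Thus $\theta_{i+1}\le2(\ell_i\theta_i)^2$. This also holds when $\ell_i\theta_i>1$, because $\theta_{i+1}\le2$.

Iterating gives
$$\theta_i^{2^{-i}}\le4\eta\prod_{j\ge0}(2\ell_j^2)^{2^{-j-1}}.$$
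Since $\ln\ell_j=\ln(1/\gamma)+O((j+1)^3)$, the product is $O(\gamma^{-2})$. ∎

Choose $\gamma=\Theta(\sqrt\eta)$ with $c\eta/\gamma^2\le1/2$. Let $n=100n_i$, and let $B$ consist of $100$ copies of $W_i(1)$. Let $A$ consist of $100$ independent samples of $X_i(a)$, where $a\in\{1,2\}$.

By (5) and Lemma C.1, the distance $D_{\rm edit}(A,B)$ is at most $2\gamma n$ when $a=1$, and at least $(1/100-2\gamma)n$ when $a=2$. By Lemma C.2, the total variation distance between the two noisy copies tends to zero as $i\to\infty$.

An estimator with $\alpha(n)=o(n)$ and $2\gamma C<1/100-2\gamma$ would distinguish the two cases with advantage $1/3$. Hence $C=\Omega(1/\gamma)=\Omega(\eta^{-1/2})$, which completes the proof of Theorem 1.2. ∎
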